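# DEPTH 2 THRESHOLD CIRCUITS BEYOND THE SPECTRAL BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bruck separated the polynomial threshold functions ($PT_1$) from the functions with polynomial size, depth 2 linear threshold circuits ($LT_2$). His separating function of $n$ variables is not the sign of any polynomial with fewer than $2^{n/2}$ terms. By Parseval's identity, no function gets a larger bound from his spectral method.

The main result of this paper is that the true exponent of the separation exceeds $1/2$. An explicit function is constructed that has a depth 2 circuit of $n(\log n)^{O(1)}$ linear threshold gates with polynomially bounded weights, and that requires $2^{(1/2+c)n}$ terms, where $c>0$ is an absolute constant. The proof shows that a polynomial with close to $2^{n/2}$ terms that has the right signs must be concentrated on an affine subspace, and then excludes every such subspace. It is also shown that $2^{(1-c')n}$ terms, for an absolute constant $c'>0$, suffice for every polynomial size depth 2 circuit with polynomially bounded weights. For these circuits the exponent therefore lies strictly between $1/2$ and $1$.

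**Key words.** bent functions, circuit complexity, harmonic analysis, lower bounds, polynomial Freiman–Ruzsa theorem, threshold density

## 1. Introduction

The *threshold density* of a Boolean function $f:\{1,-1\}^n\to\{1,-1\}$, written $\operatorname{dns}(f)$, is the least number of nonzero terms in a real polynomial

$$F(X)=\sum_{\alpha\in\{0,1\}^n}\hat F(\alpha)X^\alpha,\qquad X^\alpha=\prod_{i=1}^n x_i^{\alpha_i},$$

such that $f(X)F(X)>0$ for all $X$. Following [2], we say that $F$ *weakly represents* $f$ if $fF\ge0$ everywhere and $F$ is not identically zero.

The functions of polynomial density form the class $PT_1$. The class $LT_2$ consists of the functions with polynomial size, depth 2 circuits of linear threshold gates. Its subclass $\widehat{LT}_2$ is obtained by requiring all weights to be polynomially bounded integers. Bruck [3] proved the strict inclusions

$$LT_1\subset PT_1\subset LT_2,$$

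where $LT_1$ denotes single gates. The second separation rests on his spectral bound $\operatorname{dns}(f)\ge1/\max_\alpha|\hat f(\alpha)|$. He applied it to the Complete Quadratic function CQ, which equals $1$ when the number of $-1$'s in the input is $0$ or $1$ modulo $4$, and equals $-1$ otherwise. This function is in $\widehat{LT}_2$, and $\operatorname{dns}(\mathrm{CQ})\ge2^{n/2}$ for even $n$. Since $\sum\hat f(\alpha)^2=1$, the spectral bound can never give more. Is $1/2$ the right exponent for depth 2 circuits, or only the limit of the method?

Later work extended the separation in several directions. Functions outside $PT_1$ were found in $AC^0$ [4], [12] and among intersections of two halfspaces [19]. The role of the weights was clarified in [9]. Forster [7] generalized the spectral bound to sign-rank, and Chattopadhyay and Mande [5] separated $LT_2$ from thresholds of majorities, a class that contains $PT_1$. None of these results raises the exponent. Counting shows that almost all functions have density $\Omega(2^n)$; see [14], [17]. To our knowledge, however, no bound of the form $2^{(1/2+c)n}$ has been published for any function with polynomial size circuits, of whatever depth.

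Our main result (Theorem 6.1) is such a bound in depth 2. There are an absolute constant $c>0$ and an explicit family $f_n\in\widehat{LT}_2$, computed with $n(\log n)^{O(1)}$ gates, such that for all large $n$

$$\operatorname{dns}(f_n)\ge2^{(1/2+c)n}.$$

Explicit means that the circuit can be constructed in time polynomial in $n$. The constant $c$ that we obtain is very small. In the other direction (Theorem 6.2), every family in $\widehat{LT}_2$ has density at most $2^{(1-10^{-5})n}$ for large $n$.

In § 2 we define the function and construct its circuit. It is the sign of a sum of translates of CQ, modulated by cosines of a small constant frequency $\eta$.

In § 3 we collect the facts about spectra that we need. Among them is the polynomial Freiman–Ruzsa theorem of Gowers, Green, Manners and Tao [10].

In § 4 we derive a necessary condition for a representation $F$ to have at most $2^{n/2}e^{\eta^2n}$ terms. On some large affine subspace, the mean of $|F|$ must be at least $e^{-O(\eta^2n)}\sum|\hat F(\alpha)|$.

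In § 5 we show that on every large affine subspace this mean is at most $e^{-\Omega(\eta^2\ln(1/\eta)n)}\sum|\hat F(\alpha)|$.

In § 6 we combine the two estimates. The factor $\ln(1/\eta)$ makes them incompatible for small $\eta$. Open problems are listed in § 7, and the upper bound is proved in the Appendix.

## 2. The function and its circuit

Let $q$ be a sufficiently large integer and put $\eta=2\pi/q$. Throughout, $n$ is sufficiently large in terms of $q$. Named constants and constants in $O(\cdot)$ are absolute; in particular, they do not depend on $q$. The imaginary unit is $\mathrm i$, the coordinatewise product is $\circ$, and $\operatorname{wt}(X)$ is the number of $-1$'s in $X$. Put

$$L=\lceil400\ln(2n+1)\rceil,\qquad m=100L^2,\qquad T=\lceil200\ln(2m+1)\rceil .$$

We use the sample spaces of [13], [1]. For any $k$ and $\varepsilon$, one can construct in time $(n/\varepsilon)^{O(1)}$ a list of $(k\log n/\varepsilon)^{O(1)}$ points of $\{1,-1\}^n$ in which every pattern on any $t\le k$ coordinates has frequency within $\varepsilon$ of $2^{-t}$. Take $k=20T=O(\log\log n)$ and $\varepsilon=2^{-k}$. The resulting list $\mathcal P$ has length $(\log n)^{O(1)}$ and the following property.

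(P) An event that depends on at most $20T$ coordinates is at most twice as likely for a random entry of $\mathcal P$ as for a uniformly random point.

Let $Z_1,\dots,Z_\ell$ consist of $m$ copies of $\mathcal P$. Then $\ell=(\log n)^{O(1)}$.

**DEFINITION.** Let $g(X)=\mathrm{CQ}(X)\cos\big(\eta(x_1+\dots+x_n)\big)$. For $X\in\{1,-1\}^n$ and $Y\in\{1,-1\}^\ell$, let

$$\Psi(X,Y)=\mathrm{CQ}(X)+4\sum_{j:\,y_j=-1}g(Z_j\circ X).$$

The *Modulated Quadratic function* is $\mathrm{MQ}=\operatorname{sgn}\Psi$.

**LEMMA 2.1.** *Let $\mu=(4\ell+1)^{-q}$. Then $|\Psi|\ge\mu$ everywhere.*

*Proof.* A value of $\Psi$ has the form $\pm1+2\xi$ with $\xi\in\mathbb Z[e^{\mathrm i\eta}]$. It is nonzero, because $1/2$ is not an algebraic integer. It has at most $q$ conjugates, each of modulus at most $4\ell+1$, and their product is a nonzero integer. $\square$

Note that $m$ and $1/\mu$ are both $n^{o(1)}$.

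**THEOREM 2.1.** *MQ has a depth 2 circuit of $O(n\ell)$ linear threshold gates with polynomially bounded integer weights. The circuit can be constructed in polynomial time.*

*Proof.* As in [3, Theorem 2.1], we write each summand as a linear combination of gates. Since $g$ is symmetric, the contribution of the index $j$ to $\Psi$ is a function $\phi(u)$ of

$$u=\operatorname{wt}(Z_j\circ X)+(n+1)(1-y_j)/2\in\{0,\dots,2n+1\},$$

and $u$ is an affine function of the inputs. Moreover,

$$\phi(u)=\phi(0)+\sum_{a=1}^{2n+1}\big(\phi(a)-\phi(a-1)\big)\mathbf 1[u\ge a].$$

The summand CQ is treated in the same way. Thus $\Psi$ is an affine combination of $O(n\ell)$ gates with small weights, and its coefficients are polynomially bounded. Multiply it by a large constant times $n\ell/\mu$, and replace each coefficient by an integer within distance $1$. By Lemma 2.1 the sign does not change. $\square$

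The variables $Y$ serve only to select translates. For any entries $\sigma_1,\dots,\sigma_m$ of $\mathcal P$, repetitions allowed, some setting of $Y$ turns $\Psi$ into

$$\psi(X)=\mathrm{CQ}(X)+4\sum_{j=1}^m g(\sigma_j\circ X).\tag{1}$$

It is enough to prove the lower bound for one such $\psi$.

## 3. Spectra and flats

We regard exponents $\alpha$ as elements of $\mathbb F_2^n$, and write $|\alpha|$ for the Hamming weight. For a complex function $h$ on the cube, $\hat h(\alpha)=\mathbb E[hX^\alpha]$ and $\|\hat h\|_1=\sum|\hat h(\alpha)|$. For $v\in\mathbb F_2^n$, the point $(-1)^v$ has coordinates $(-1)^{v_i}$.

**DEFINITION.** A *flat* is a set $\Omega=\{X_0\circ(-1)^v:v\in V\}$, where $V$ is a subspace of $\mathbb F_2^n$ called its *direction*. Its dimension is $\dim V$. We write $\mathbb E_\Omega$ for the mean over $\Omega$, and put $\|h\|_\Omega=\max_\alpha|\mathbb E_\Omega[hX^\alpha]|$.

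Expanding $F$ into monomials gives

$$|\mathbb E_\Omega[Fh]|\le\|\hat F\|_1\,\|h\|_\Omega .\tag{2}$$

We use two descriptions of CQ. The first is $\mathrm{CQ}(X)=\operatorname{Re}\big((1-\mathrm i)\,\mathrm i^{\operatorname{wt}(X)}\big)$. The second, from [3], is $\mathrm{CQ}((-1)^v)=(-1)^{\sum_{i<j}v_iv_j}$. It yields

$$\mathrm{CQ}((-1)^{u+v})=\mathrm{CQ}((-1)^u)\,\mathrm{CQ}((-1)^v)\,(-1)^{[u,v]},\tag{3}$$

where $[u,v]=\sum_{i\ne j}u_iv_j$ is an alternating bilinear form over $\mathbb F_2$.

**LEMMA 3.1.** *The function $\psi$ is a linear combination, with coefficients of total modulus at most $8m$, of functions $h$ with the following properties.*

(i) *There is a $\beta$, depending on $h$, such that $|\hat h(\alpha)|\le2^{-n/2}\exp\big(\eta\,\big|n-2|\alpha+\beta|\big|\big)$ for all $\alpha$.*

(ii) *Every subcube $Q$ with $d$ free coordinates satisfies $\|h\|_Q\le2^{-d/2}e^{\eta n}$.*

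*Proof.* Use the first description of CQ and the identity $\operatorname{wt}(X)=(n-\sum x_i)/2$, and expand the cosines. This writes $\psi$ as a combination, of total modulus at most $\sqrt2(4m+1)\le8m$, of products

$$h=\prod_i(\cos\theta_i+\mathrm ix_i\sin\theta_i).$$

In each product, either all $\theta_i$ lie in $\{\pm\pi/4\}$ or all lie in $\{\pm\pi/4\pm\eta\}$. In the first case both coefficients of each factor have modulus $1/\sqrt2$. In the second case their moduli are, in some order,

$$(\cos\eta\pm\sin\eta)/\sqrt2\le e^{\pm\sin\eta}/\sqrt2 .$$

Let $\beta_i$ indicate a coefficient of largest modulus in the $i$th factor. Multiplying over all coordinates gives (i). Multiplying over the free coordinates gives (ii), since the fixed factors have modulus $1$. $\square$

The *energy* $\mathcal E(\Lambda)$ of a set $\Lambda\subseteq\mathbb F_2^n$ is the number of quadruples in $\Lambda^4$ with sum zero.

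**THEOREM 3.1** ([10], [15]). *There is a constant $C_0$ with the following property. If $\Lambda\neq\emptyset$, $K\ge2$ and $\mathcal E(\Lambda)\ge|\Lambda|^3/K$, then some coset of a subspace $W$ with $|W|\le|\Lambda|$ contains at least $K^{-C_0}|\Lambda|$ points of $\Lambda$.*

*Proof.* The Balog–Szemerédi–Gowers theorem, in the form of [15, Theorem 1.2], gives $\Lambda'\subseteq\Lambda$ with $|\Lambda'|\ge\frac34K^{-1/2}|\Lambda|$ and $|\Lambda'+\Lambda'|\le K'|\Lambda'|$, where $K'=2^{51}K^4$. By [10, Theorem 1.2], such a set is covered by at most $2K'^{12}$ cosets of a subspace of size at most $|\Lambda'|$. $\square$

We also use Hoeffding's inequality, including its version for sampling without replacement [11], and the matroid union theorem [6]. The latter says that in a matroid on $[n]=\{1,\dots,n\}$ with rank function $\operatorname{rk}$, the largest union of two independent sets has size $\min_{I\subseteq[n]}(n-|I|+2\operatorname{rk}I)$.

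## 4. A necessary condition for sparse representations

In this section $\sigma_1,\dots,\sigma_m$ are arbitrary entries of $\mathcal P$. Lemma 3.1 says that $\psi$ has the spectrum of a bent function up to a factor $e^{O(\eta n)}$. A loss of that size would be too large for us. We therefore first find a flat with this loss, and then use the geometry of the flat to show that the actual loss is only $e^{O(\eta^2n)}$.

**THEOREM 4.1.** *There is a constant $C$ with the following property. If $F$ weakly represents $\operatorname{sgn}\psi$ and has at most $s=2^{n/2}e^{\eta^2n}$ terms, then some flat $\Omega$ of dimension at least $0.49n$ satisfies*

$$\mathbb E_\Omega|F|\ge e^{-C\eta^2n}\|\hat F\|_1 .$$

*Proof.* Normalize so that $\mathbb E|F|=1$. Then $|\hat F(\alpha)|\le1$ for all $\alpha$, and $\max|F|\le\|\hat F\|_1\le s$. By Lemma 2.1,

$$\mu|F(X)|\le F(X)\psi(X)\quad\text{for all }X.\tag{4}$$

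*Step 1: many large coefficients lie on one sphere.* By (4), some $h$ from Lemma 3.1 satisfies $\sum|\hat F(\alpha)||\hat h(\alpha)|\ge\mu/(8m)$. Split this sum according to the value of $|\alpha+\beta|$. We obtain a sphere $\Sigma=\{\alpha:|\alpha+\beta|=k\}$ such that, with

$$t=|n-2k|,\qquad K=\exp(\eta t+2\eta^2n),$$

we have

$$\sum_{\alpha\in\Sigma}|\hat F(\alpha)|\ge\frac{\mu\,2^{n/2}e^{-\eta t}}{8m(n+1)}\ge\frac{2s}K .$$

Let $\Lambda=\{\alpha\in\Sigma:|\hat F(\alpha)|\ge1/K\}$. The other coefficients contribute at most $s/K$, so $s/K\le|\Lambda|\le s$.

*Step 2: finding the flat.* We bound the energy of $\Lambda$ by the Hölder argument for large spectra; compare Shkredov [20]. Let $P=\sum_{\alpha\in\Lambda}\operatorname{sgn}(\hat F(\alpha))X^\alpha$. Since $|F|$ is a probability density,

$$(|\Lambda|/K)^4\le(\mathbb E[FP])^4\le\mathbb E\big[|F|P^4\big]\le s\,\mathbb E[P^4]\le s\,\mathcal E(\Lambda).$$

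Hence $\mathcal E(\Lambda)\ge|\Lambda|^3/K^5$. Theorem 3.1 gives a coset $\gamma+W$ with

$$|W|\le|\Lambda|,\qquad|\Lambda\cap(\gamma+W)|\ge K^{-5C_0}|\Lambda| .\tag{5}$$

Put $V=W^\perp$ and $C_1=5C_0+3$. Then $\dim V\ge n-\log_2s\ge0.49n$. Consider

$$G(X)=\sum_{\alpha\in\gamma+W}\hat F(\alpha)X^\alpha=\mathbb E_{v\in V}\big[(-1)^{\gamma\cdot v}F(X\circ(-1)^v)\big].$$

We have $\max|G|\ge\mathbb E[FG]=\sum_{\alpha\in\gamma+W}\hat F(\alpha)^2\ge sK^{-C_1}$. Therefore some flat $\Omega$ with direction $V$ satisfies

$$\mathbb E_\Omega|F|\ge sK^{-C_1}\ge K^{-C_1}\|\hat F\|_1 .\tag{6}$$

It remains to prove that $t=O(\eta n)$.

*Step 3: all projections of $W$ are large.* For $I\subseteq[n]$, let $\operatorname{rk}I$ be the dimension of the projection of $W$ onto the coordinates in $I$. This is the rank function of a matroid. Also $\operatorname{rk}I=|I|-\dim V_I$, where $V_I$ consists of the vectors of $V$ supported in $I$.

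By averaging, (6) also holds for some flat with direction $V_I$. That flat occupies a fraction $2^{-\operatorname{rk}I}$ of a subcube $Q$ whose set of free coordinates is $I$. By (4), (2) and Lemma 3.1(ii),

$$2^{-\operatorname{rk}I}sK^{-C_1}\le\mathbb E_Q|F|\le\frac{8m}\mu\,s\,2^{-|I|/2}e^{\eta n}.$$

Since $K\le e^{3\eta n}$, it follows that $\operatorname{rk}I\ge|I|/2-r$ for all $I$, where $r=C_2\eta n$ for a constant $C_2$. By the matroid union theorem, there are disjoint independent sets $I_1,I_2$ that cover all but at most $2r$ coordinates.

*Step 4: the radius of the sphere is close to $n/2$.* Choose $\alpha$ uniformly from $\gamma+W$. By (5), with probability at least $K^{-C_1}$ it lies in $\Sigma$, and in that case $|\sum_i(-1)^{\alpha_i+\beta_i}|=t$.

If $t\le4r$ we are done. Otherwise, this event forces the part of the sum over $I_1$ or over $I_2$ to have modulus at least $t/4$. Each of these two parts is a sum of independent uniform signs. Hoeffding's inequality gives $K^{-C_1}\le4e^{-t^2/(32n)}$, that is,

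$$\frac{t^2}{32n}\le\ln4+C_1(\eta t+2\eta^2n).$$

So $t=O(\eta n)$ in this case too. Thus $K=e^{O(\eta^2n)}$, and (6) proves the theorem. $\square$

## 5. Lower bounds on flats

We now show that, for suitable $\sigma_1,\dots,\sigma_m$, the norm $\|\hat F\|_1$ is much larger than Theorem 4.1 allows. The following example explains why several translates are needed.

*Example.* Let $n$ be even. On the flat defined by $x_{2i-1}=-x_{2i}$ for all $i$, the sum $\sum x_i$ vanishes. Hence every symmetric function is weakly represented by $\pm\prod_i(1-x_{2i-1}x_{2i})$, which has $2^{n/2}$ terms.

Lemmas 5.1–5.3 show that, after passing to a subflat, cancellation within small groups of coordinates is the only obstacle. Lemma 5.4 shows that such cancellation can affect only a few of the translates.

Each coordinate defines a linear form $v\mapsto v_i$ on a subspace $V\subseteq\mathbb F_2^n$. A *class* of $V$ is a maximal set of coordinates that define the same nonzero form. Let $\operatorname{cl}V$ be the number of classes and $\operatorname{len}V$ their total size. Neither number increases when we pass to a subspace. The coordinate forms span the dual of $V$, so $\operatorname{cl}V\ge\dim V$.

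**DEFINITION.** The space $V$ is *regular* if every subspace $V'\subseteq V$ satisfies

$$(\operatorname{len}V-\operatorname{len}V')+(\operatorname{cl}V-\operatorname{cl}V')\le20(\dim V-\dim V').$$

**LEMMA 5.1.** *Every subspace $V_1\subseteq\mathbb F_2^n$ contains a regular subspace of dimension at least $\dim V_1-n/10$. Every class of a regular space has at most $20$ elements.*

*Proof.* Choose $V\subseteq V_1$ to minimize $\operatorname{len}V+\operatorname{cl}V-20\dim V$. Then $V$ is regular, and comparison with $V_1$ gives $20(\dim V_1-\dim V)\le2n$. For the second claim, take $V'$ to be the kernel of the form of the class. $\square$

In the next two lemmas, $V$ is regular and $\lambda_1,\dots,\lambda_b$ are the forms of its classes. For $S\subseteq[b]$, write $\lambda_S=\sum_{a\in S}\lambda_a$, and let $\langle S\rangle$ be the span of the forms indexed by $S$.

**LEMMA 5.2.** *For $0<\rho\le1/42$ and every linear form $\lambda$ on $V$,*

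$$\sum_{S:\,\lambda_S=\lambda}\rho^{|S|}\le\exp(14000\rho^3n).$$

What matters is that the power of $\rho$ on the right exceeds $2$. The second half of the proof is a weak form of an inequality of Samorodnitsky [18], which we derive by the standard comparison of a random-cluster measure with a product measure [8].

*Proof.* Let $R\subseteq[b]$ contain each index independently with probability $p$. Put

$$\pi_a(p)=\Pr\big[\lambda_a\in\langle R\setminus\{a\}\rangle\big],\qquad\Pi(p)=\sum_a\pi_a(p)\le n .$$

We first show that

$$\Pi(p)\le441e^2p^2n\qquad(0<p\le1/21).\tag{7}$$

Let $\Gamma=\{a\notin R:\lambda_a\in\langle R\rangle\}$. For $a\in\Gamma$, let $d_a$ be the number of $a'\in R$ with $\lambda_a\notin\langle R\setminus\{a'\}\rangle$. The event defining $\pi_a$ is increasing, and it does not depend on whether $a\in R$. Using Russo's formula [16] for the derivative, we get

$$(1-p)\Pi=\mathbb E|\Gamma|,\qquad p(1-p)\Pi'=\mathbb E\sum_{a\in\Gamma}d_a .$$

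Let $R_0=\{a\in R:\lambda_a\in\langle R\setminus\{a\}\rangle\}$, so that $\mathbb E|R_0|=p\Pi$. No linear relation among the forms indexed by $R$ involves an index outside $R_0$. So for $a\in\Gamma$ there is a unique $S\subseteq R\setminus R_0$ with $\lambda_a\equiv\lambda_S$ modulo $\langle R_0\rangle$. Every element of this $S$ is counted by $d_a$.

Let $V'\subseteq V$ be the common kernel of the forms indexed by $R_0$. If $d_a\le1$, then on $V'$ the form $\lambda_a$ either vanishes or coincides with a form indexed by $R$. The number of such $a\in\Gamma$ is therefore at most $\operatorname{cl}V-\operatorname{cl}V'\le20|R_0|$. Consequently

$$p(1-p)\Pi'\ge2\,\mathbb E\big[|\Gamma|-20|R_0|\big]=2(1-p)\Pi-40p\Pi .$$

This says that $\Pi(p)p^{-2}(1-p)^{-40}$ is nondecreasing. Comparison with $p=1/21$ gives (7).

Now take $p=\rho$. Let $\nu(R)=|R|-\dim\langle R\rangle$ and $\Theta_a=\mathbb E\,2^{\nu(R\cap[a])}$, with $\Theta_0=1$. The number of $S\subseteq R$ with $\lambda_S=0$ is $2^{\nu(R)}$. Hence $\Theta_b$ is the sum in the lemma for $\lambda=0$. Furthermore,

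$$\Theta_a/\Theta_{a-1}=1+\rho\Pr\big[\lambda_a\in\langle\tilde R\rangle\big],$$

where the law of $\tilde R$ is that of $R\cap[a-1]$ reweighted in proportion to $2^\nu$.

Adding an index multiplies $2^\nu$ by at most $2$. So an index belongs to $\tilde R$ with conditional probability at most $2\rho$, whatever the status of the other indices. By revealing the indices in turn, we can couple $\tilde R$ inside a random set with independent inclusion probability $2\rho$. It follows that

$$\Theta_b\le\prod_a\big(1+\rho\,\pi_a(2\rho)\big)\le e^{\rho\Pi(2\rho)}\le\exp(14000\rho^3n).$$

For general $\lambda$, the sum equals $\mathbb E_{v\in V}\big[(-1)^{\lambda(v)}\prod_a(1+\rho(-1)^{\lambda_a(v)})\big]$. The product is positive, so this is largest for $\lambda=0$. $\square$

On a flat $\Omega=\{X_0\circ(-1)^v:v\in V\}$, define the functions $z_a=(-1)^{\lambda_a(v)}$.

**LEMMA 5.3.** *Let $u_1,\dots,u_b$ be integers of modulus at most $100$, at least $n/64$ of them nonzero. Let $h=\exp(\mathrm i\eta\sum_au_az_a)$. Then every polynomial $F$ satisfies*

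$$|\mathbb E_\Omega[Fh]|\le e^{-\eta^2n/400}\,\mathbb E_\Omega|F|+\eta^{\eta^2n/4000}\,\|\hat F\|_1 .$$

*Proof.* We remove the low-degree part of $h$ by subtracting a function that is uniformly small. Put

$$t_a=\tan(\eta u_a),\qquad M=\prod_a\cos(\eta u_a),\qquad h_y=M\prod_a(1+\mathrm iyt_az_a).$$

Then $h=h_1$ and $|t_a|\le200\eta$. For $0\le y\le1/2$,

$$|h_y|\le\prod_a\big(1-\tfrac34\sin^2(\eta u_a)\big)^{1/2}\le\exp\big(-\tfrac{3n}{512}\sin^2\eta\big)\le e^{-\eta^2n/200}.\tag{8}$$

In particular, $M\le e^{-\eta^2n/200}$.

Let $D=\lfloor\eta^2n/1000\rfloor$, and let $y_l=l/(2D)$ for $0\le l\le D$. The Lagrange weights for extrapolating from these nodes to the point $1$ are

$$\omega_l=\prod_{l'\ne l}\frac{2D-l'}{l-l'} .$$

They satisfy $\sum_l\omega_ly_l^d=1$ for $0\le d\le D$, and

$$\sum_l|\omega_l|\le\sum_l\frac{(2D)^D}{l!\,(D-l)!}\le(4e)^D\le e^{\eta^2n/400}.$$

Set $h'=\sum_l\omega_lh_{y_l}$ and $h''=h-h'$. By (8), $|h'|\le e^{-\eta^2n/400}$ on $\Omega$. This accounts for the first term of the bound. Next,

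$$h''=\sum_{S\subseteq[b]}M\Big(1-\sum_l\omega_ly_l^{|S|}\Big)\prod_{a\in S}\mathrm it_az_a .$$

The factor in front of the product vanishes for $|S|\le D$, and its modulus is always at most $2$.

On $\Omega$, a monomial $X^\alpha$ equals $\pm(-1)^{\lambda(v)}$ for some form $\lambda$. It is orthogonal to $\prod_{a\in S}z_a$ unless $\lambda_S=\lambda$. Lemma 5.2 with $\rho=\eta^{2/3}$ therefore gives

$$\|h''\|_\Omega\le2\max_\lambda\sum_{|S|>D,\ \lambda_S=\lambda}(200\eta)^{|S|}\le2\,(200\eta^{1/3})^{\eta^2n/1000}\,e^{14000\eta^2n}.$$

For small $\eta$ this is at most $\eta^{\eta^2n/4000}$. Now apply (2) to $h''$. $\square$

Next we choose the translates. A *block* is a nonzero vector in $\{0,1,-1\}^n$ with at most $20$ nonzero entries. A *system* is a set of blocks with disjoint supports. A vector $k\in\mathbb Z^m$ is *short* if $\sum|k_j|\le5$. There are at most $(2m+1)^5$ short vectors. For a block $B$, put

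$$u(k,B)=\sum_{j=1}^mk_j\,(\sigma_j\cdot B),$$

where the dot product is taken over the integers.

**LEMMA 5.4.** *There are entries $\sigma_1,\dots,\sigma_m$ of $\mathcal P$ with the following property. For every system of at least $T$ blocks there is a set $J\subseteq[m]$ with $|J|\le5L$ such that, whenever $k$ is short and its support is not contained in $J$, we have $u(k,B)\ne0$ for at least one eighth of the blocks $B$.*

*Proof.* Choose the $\sigma_j$ independently at random from $\mathcal P$. First fix a system of exactly $T$ blocks. Call a short vector $k$ *deficient* if $u(k,B)\ne0$ for fewer than $T/4$ of them.

Suppose that $k_j\ne0$, and condition on all translates except $\sigma_j$. If $\sigma_j$ were uniform on the cube, the values $u(k,B)$ would be independent, and each would be nonzero with probability at least $1/2$. By Hoeffding's inequality and (P), the conditional probability that $k$ is deficient is at most $2e^{-T/8}$.

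A *chain* is a sequence of short vectors, each of which has a nonzero entry outside the supports of its predecessors. Applying the last bound to the members of a chain of length $L$, from last to first, shows that all of them are deficient with probability at most $(2e^{-T/8})^L$. Hence the probability that some system of $T$ blocks has a chain of $L$ deficient vectors is at most

$$(2n+1)^{20T}\big(2(2m+1)^5e^{-T/8}\big)^L\le(2n+1)^{20T}e^{-TL/16}<1 .$$

Fix translates for which this does not occur. For a system of $T$ blocks, take a maximal chain of deficient vectors, and let $J$ be the union of their supports. Then $|J|\le5L$, and every deficient vector is supported in $J$.

Now take any system of at least $T$ blocks, and sample $T$ of them without replacement. Suppose that $u(k,B)\neq0$ for less than one eighth of all the blocks. Then $k$ is deficient for the sample, except with probability at most $e^{-T/32}<(2m+1)^{-5}$. So some sample makes all such short vectors deficient. The set $J$ of that sample has the required property. $\square$

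**THEOREM 5.1.** *Define $\psi$ by (1) with the translates of Lemma 5.4. If $F$ weakly represents $\operatorname{sgn}\psi$, then every flat $\Omega$ of dimension at least $0.49n$ satisfies*

$$\mathbb E_\Omega|F|\le\eta^{\eta^2n/5000}\,\|\hat F\|_1 .$$

*Proof.* Write $\sigma_j=(-1)^{\bar\sigma_j}$ with $\bar\sigma_j\in\mathbb F_2^n$. We shrink the direction of $\Omega$ three times. First, impose the $m$ equations $[\bar\sigma_j,v]=0$. Second, pass to a subspace on which $[\cdot,\cdot]$ vanishes identically; for an alternating form, at least half the dimension can be kept. Third, apply Lemma 5.1. The result is a regular space $V$ with

$$\dim V\ge(0.49n-m)/2-n/10\ge n/8 .$$

The given flat is a disjoint union of flats with direction $V$. It suffices to prove the bound for each of them, so assume that $\Omega=\{X_0\circ(-1)^v:v\in V\}$.

By (3), on $\Omega$ we have $\mathrm{CQ}(\sigma_j\circ X)=\varepsilon_j\mathrm{CQ}(X)$ with constant signs $\varepsilon_j$. Also by (3), the map $v\mapsto\mathrm{CQ}((-1)^v)$ is a character of $V$. Hence $\mathrm{CQ}(X)=\varepsilon_0X^\alpha$ on $\Omega$ for some $\alpha$ and some sign $\varepsilon_0$. Thus $\psi=\varepsilon_0X^\alpha\varphi$ on $\Omega$, where

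$$\varphi=1+2\sum_{j=1}^m\varepsilon_j(\zeta_j+\zeta_j^{-1}),\qquad\zeta_j=e^{\mathrm i\eta\,\sigma_j\cdot X}.$$

Replace $F$ by $\varepsilon_0X^\alpha F$. This changes neither $|F|$ nor $\|\hat F\|_1$, and now $F\varphi\ge\mu|F|$ on $\Omega$.

For each class $a$ of $V$, let $B_a$ agree with $X_0$ on that class and vanish elsewhere. These vectors form a system of at least $n/8\ge T$ blocks. Let $J$ be the set given by Lemma 5.4. On $\Omega$ the vector $X-\sum_az_aB_a$ is constant. So $\zeta^k=\prod_j\zeta_j^{k_j}$ is a constant of modulus $1$ times

$$\exp\Big(\mathrm i\eta\sum_au(k,B_a)z_a\Big).$$

If $k$ is short, then $|u(k,B_a)|\le100$. If moreover $k$ is not supported in $J$, then at least $n/64$ of these integers are nonzero. In that case the bound of Lemma 5.3 holds for $\zeta^k$.

It remains to find a positive multiple of $\varphi$ that involves only such $k$. Write $\varphi=A+U$, where

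$$A=1+2\sum_{j\in J}\varepsilon_j(\zeta_j+\zeta_j^{-1}),\qquad U=2\sum_{j\notin J}\varepsilon_j(\zeta_j+\zeta_j^{-1}).$$

Both functions are real, and $|A|\le21L$. Put $\tau=8(m-|J|)\ge760L^2$. Then

$$w=(\tau-AU)^2+\tau(\tau-A^2)\ge1,$$

and direct expansion gives

$$\varphi w=(A^3-2\tau A)(U^2-\tau)+(2\tau^2-3\tau A^2)\,U+A^2U^3.\tag{9}$$

Regard (9) as a formal Laurent polynomial in $\zeta_1,\dots,\zeta_m$. The polynomials $U$, $U^2-\tau$ and $U^3$ have no constant term, and they involve only variables outside $J$. The polynomial $A$ involves only variables in $J$. Hence every monomial $\zeta^k$ of (9) has $k$ short and not supported in $J$. The coefficients have total modulus $m^{O(1)}$. By Lemma 5.3,

$$\mu\,\mathbb E_\Omega|F|\le\mathbb E_\Omega[F\varphi w]\le m^{O(1)}\Big(e^{-\eta^2n/400}\,\mathbb E_\Omega|F|+\eta^{\eta^2n/4000}\|\hat F\|_1\Big).$$

Since $m$ and $1/\mu$ are $n^{o(1)}$, the first term on the right is at most half of the left side. The theorem follows for large $n$. $\square$

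## 6. Separating by the Modulated Quadratic function

**THEOREM 6.1.** *There are a constant $c>0$ and Boolean functions $f_N$ of $N$ variables such that the following hold for all large $N$.*

(i) *The function $f_N$ has a depth 2 circuit of $N(\log N)^{O(1)}$ linear threshold gates with polynomially bounded integer weights, constructible in time polynomial in $N$.*

(ii) $\operatorname{dns}(f_N)\ge2^{(1/2+c)N}$.

(iii) *Some subfunction of $f_N$ requires $2^{(1/2+c)N}$ terms even in a weak representation.*

*Proof.* The constant $C$ of Theorem 4.1 does not depend on $q$. Fix $q$ large enough for §§ 3–5 and so that $\ln(1/\eta)>5000C$. Let $n$ be the largest integer with $n+\ell\le N$, where $\ell=\ell(n)$. Then $n=N-(\log N)^{O(1)}$. Let $f_N$ be MQ, padded with unused variables. Theorem 2.1 gives (i).

Set $Y$ so as to select the translates of Lemma 5.4, and fix the unused variables. The resulting subfunction is $\operatorname{sgn}\psi$. Suppose that it had a weak representation $F$ with at most $2^{n/2}e^{\eta^2n}$ terms. Theorems 4.1 and 5.1 would then give a flat $\Omega$ with

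$$e^{-C\eta^2n}\|\hat F\|_1\le\mathbb E_\Omega|F|\le e^{-\eta^2n\ln(1/\eta)/5000}\|\hat F\|_1 .$$

This contradicts the choice of $q$. As $n=N-o(N)$ and $e>2$, we obtain (iii) with $c=\eta^2$.

Finally, fixing variables in a sign representation of $f_N$ gives a sign representation of the subfunction with no more terms. This proves (ii). $\square$

By the example in § 5, no symmetric function has property (iii). The exponent in (ii) cannot be brought close to $1$ as long as the weights are small.

**THEOREM 6.2.** *Every family $f_n\in\widehat{LT}_2$ satisfies $\operatorname{dns}(f_n)\le2^{(1-10^{-5})n}$ for all large $n$.*

*Proof.* See the Appendix.

**COROLLARY 6.1.**

$$\frac12<\sup_{(f_n)\in\widehat{LT}_2}\ \limsup_{n\to\infty}\frac{\log_2\operatorname{dns}(f_n)}n<1 .$$

## 7. Concluding remarks

Simulating a depth 2 threshold circuit of nearly linear size by one polynomial threshold gate can require exponentially more terms than the spectral bound is able to certify. The proof gives only a minute value of $c$, because $\ln(1/\eta)$ has to exceed a constant that includes the losses in Theorem 3.1. The value of the supremum in Corollary 6.1 remains open, as does the analogue of Theorem 6.2 for unrestricted weights.

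Our argument does not decide whether CQ itself has density $2^{n/2+o(n)}$, since CQ has a weak representation of that size. Nor does it address the conjecture in [3] concerning larger depths. We expect that more depth allows the exponent to approach $1$.

**CONJECTURE.** For every $\varepsilon>0$, some family of functions with polynomial size, constant depth threshold circuits has density at least $2^{(1-\varepsilon)n}$.

## Appendix

### A. An upper bound for circuits with small weights

We prove Theorem 6.2. We use the sampling argument of Bruck and Smolensky [4]: a complex function $G$ on the cube with $\|\hat G\|_1\ge1$ is within $\varepsilon\le1$, at every point, of a polynomial with $O(n\|\hat G\|_1^2/\varepsilon^2)$ terms. To see this, sample monomials with probabilities $|\hat G(\alpha)|/\|\hat G\|_1$, and apply Hoeffding's inequality at each of the $2^n$ points.

Let $\phi$ be the weighted sum at the top gate, so that $f=\operatorname{sgn}\phi$ and $|\phi|\ge1$. Each input of the top gate is a function of an integer linear form with values in $[-M,M]$, where $M=n^{O(1)}$. Expand these functions in the characters of $\mathbb Z/(2M+1)$. We obtain $\phi=\sum_jc_jh_j$, where the number of summands and $\sum|c_j|$ are $n^{O(1)}$, and each $h_j$ is a product $\prod_ie^{\mathrm i\theta_{ji}x_i}$.

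Adding $\pi/2$ to an angle multiplies the corresponding factor by $\mathrm ix_i$. So, up to a monomial and a constant of modulus $1$,

$$h_j=\prod_ie^{\mathrm i(\pi/4+\delta_{ji})x_i},\qquad|\delta_{ji}|\le\pi/4 .$$

Put $d_{ji}=|\sin2\delta_{ji}|$. Call $j$ *near* if $\sum_id_{ji}\le n/20$, and *far* otherwise. Let $t=\lfloor n/3000\rfloor$. By Hoeffding's inequality and a union bound, some set $I$ of $3t$ coordinates satisfies $\sum_{i\in I}d_{ji}\le t/5$ for every near $j$. Split $I$ into triples and put

$$w=\prod_{\text{triples }\{a,b,d\}}(3+x_ax_b+x_ax_d+x_bx_d).$$

Then $w>0$, and $w$ has $4^t$ terms. In the product

$$(3+x_ax_b+x_ax_d+x_bx_d)(1+\mathrm ix_a)(1+\mathrm ix_b)(1+\mathrm ix_d)$$

the constant term and the cubic term both vanish. Hence $w\prod_{i\in I}e^{\mathrm i\pi x_i/4}$ has at most $6^t$ terms.

We approximate each $h_j$ within $\varepsilon=1/(2\sum|c_j|)$ by a function $\tilde h_j$. The squared spectral norm of $e^{\mathrm i\theta x}$ is $(|\cos\theta|+|\sin\theta|)^2=1+|\sin2\theta|$.

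If $j$ is far, then $\sum_id_{ji}^2\ge n/400$, and

$$\|\hat h_j\|_1^2=\prod_i\Big(1+\sqrt{1-d_{ji}^2}\Big)\le2^ne^{-n/1600}.$$

We sample $h_j$ directly. Then $w\tilde h_j$ has at most $n^{O(1)}4^t2^ne^{-n/1600}\le n^{O(1)}2^ne^{-n/7000}$ terms.

If $j$ is near, we sample only the factor $\prod_{i\in I}e^{\mathrm i\delta_{ji}x_i}$, whose squared spectral norm is at most $e^{t/5}$. The other factors have modulus $1$ and are kept exactly. Then $w\tilde h_j$ has at most $n^{O(1)}e^{t/5}6^t2^{n-3t}\le n^{O(1)}2^n(0.92)^t$ terms.

The polynomial $F=\operatorname{Re}\big(w\sum_jc_j\tilde h_j\big)$ satisfies $|F-w\phi|\le w/2$, so its sign is $f$. For large $n$ it has at most $2^{(1-10^{-5})n}$ terms. $\square$
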